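# The solution path and the update count of a potential reduction algorithm for linear programming

Claude

*Autonomous unpublished manuscript*

We study Ye's algorithm for linear programming, which reduces the potential function

$$\phi(x,s)=(n+\sqrt n)\ln(x^{\mathrm T}s)-\sum_{j=1}^n\ln(x_js_j).$$

Let $\psi$ be the logarithmic distance from the central path, and let the task be to divide the duality gap by $e^L$. With short steps, $\psi$ never exceeds its initial value by more than $O(\sqrt n)$. With exact line search, the algorithm can be made to follow any sufficiently regular descending path. Consequently, for $1\le L\le\sqrt n/\ln^3n$, $\psi$ can grow by $(1-o(1))\sqrt nL$, the most that the potential permits. Moreover, for $1\le L\le\ln n$ and starting points with $\psi\le\sqrt nL$, the worst-case number of rank-one updates is $\Theta(n^{5/4}L/\sqrt{\ln n})$, not $O(nL)$. The examples have real data and start off the central path. One scalar multiplication of the scaling matrix per step restores the $O(nL)$ bound for every $L\ge1$.

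*Key words:* Linear programming, potential reduction, central path, line search, partial updating, lower bounds.

## 1. Introduction

Karmarkar [8] measured the progress of an interior algorithm by a potential function. He also lowered its cost by changing an entry of the scaling matrix only when that entry had become inaccurate. Using the primal–dual potential function of Tanabe [11] and Todd and Ye [12], Ye [13] obtained an $O(\sqrt nL)$-iteration algorithm that imposes no neighborhood of the central path. He gave a version with exact line search, and a version with a fixed step that needs $O(nL)$ rank-one updates, hence $O(n^3L)$ operations. He left for further research how the solution path depends on the line search strategy.

Some links with the central path are known. The algorithm of Todd and Ye [12] stays centered automatically, and Gonzaga [6] treated potential reduction as path following with large steps. Ye's iterates are nearly central whenever a dual step is triggered, but his analysis says little about their position between dual steps. Powell [10] showed that Karmarkar's iterates can creep along the boundary. Bertsimas and Luo [3] proved that the $O(\sqrt nL)$ iteration bound is tight for several potential reduction algorithms, even with line searches.

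Line searches have been combined with partial updating by means of a safeguard. Anstreicher [1] introduced one for Karmarkar's algorithm. Anstreicher and Bosch [2] kept the $O(n^3L)$ bound of Ye's algorithm by imposing a Goldstein–Armijo condition, and den Hertog et al. [5] treated long-step path following. Faster algorithms of other kinds now exist [4, 7], but we know of no result that determines the cost of omitting the safeguard.

Two questions therefore arise. How far from the central path can Ye's algorithm go? Does its $O(nL)$ bound on updates survive an exact line search?

In this paper we show that short steps keep the algorithm in a neighborhood of size $\Theta(\sqrt n)$ when it starts in one (Theorem 1). For exact line search we prove a realization theorem: a prescribed path of $K$ steps, satisfying two slope conditions, becomes a solution path after $O(K)$ variables are added (Theorem 2). Choosing the iterates before the problem is a familiar device; see Mascarenhas [9]. The theorem gives an escape from the central path at the largest possible rate, for $L\le\sqrt n/\ln^3n$ (Theorem 3). Together with an upper bound, it also gives the exact order of the update count for $L\le\ln n$ (Theorems 4 and 5). Finally, we recover $O(nL)$ updates with no safeguard (Theorem 6).

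Throughout, arithmetic is exact, data are real, and $L\ge1$ measures accuracy rather than data length.

## 2. Potential function and centrality

Consider the pair

$$\text{LP: minimize } c^{\mathrm T}x\ \text{ subject to } Ax=b,\ x\ge0,$$

$$\text{LD: maximize } b^{\mathrm T}y\ \text{ subject to } s=c-A^{\mathrm T}y\ge0,$$

where $A$ has full row rank and $n\ge25$ columns. A feasible pair $(x,s)$ is *interior* if it is positive, and its gap is $g=x^{\mathrm T}s$. We write $X=\operatorname{diag}(x)$, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\rho=n+\sqrt n$.

The function

$$\psi(x,s)=n\ln(x^{\mathrm T}s/n)-\sum_j\ln(x_js_j)$$

is nonnegative and vanishes exactly on the central path. We have $\phi=\sqrt n\ln g+\psi+n\ln n$. Hence every sequence along which $\phi$ does not increase satisfies

$$\psi(x^k,s^k)\le\psi(x^0,s^0)+\sqrt n\ln(g_0/g_k).\tag{1}$$

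Let $x,x'$ be primal interior and $s,\tilde s$ dual interior. Put $g=x^{\mathrm T}s$, $g'=x'^{\mathrm T}s$ and $h=x^{\mathrm T}(\tilde s-s)=x'^{\mathrm T}(\tilde s-s)$. The definition of $\psi$ gives

$$\psi(x,s)+\psi(x',\tilde s)-\psi(x',s)-\psi(x,\tilde s)=n\ln\frac{1+h/g'}{1+h/g}.\tag{2}$$

We now recall the algorithm. Let $D=\operatorname{diag}(d)$ satisfy $1/1.1\le d_j/x_j\le1.1$. For a number $z$, let $s(z)$ be the unique vector in $c+\operatorname{range}A^{\mathrm T}$ such that

$$D^2\Big(s(z)-\frac{c^{\mathrm T}x-z}{\rho}X^{-1}\mathbf 1\Big)\in\ker A.\tag{3}$$

It depends affinely on $z$. With $\underline z=b^{\mathrm T}y$ the current dual value, put

$$p=\frac{\rho}{g}Xs(\underline z)-\mathbf 1,\qquad \xi=DX^{-1}p.$$

Then $D\xi\in\ker A$, and $\nabla_x\phi^{\mathrm T}\Delta=p^{\mathrm T}X^{-1}\Delta$ for all $\Delta\in\ker A$. Let $\eta=0.43\sqrt{n/(n+0.43^2)}$, so that $0.4<\eta<0.43$.

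**Primal Algorithm** (Ye [13]).

Given an interior pair $(x^0,s^0)$, set $D=X^0$. While $g_k>e^{-L}g_0$, do the following.

1. Set $D=X^k$ (*full updating*). Alternatively, reset $d_j=x_j^k$ only where $d_j/x_j^k\notin[1/1.1,1.1]$ (*partial updating*). Each reset is one rank-one update.
2. If $\|p\|\ge\eta$, take the *primal step* $x^{k+1}=x^k-\beta D\xi/\|\xi\|$, $s^{k+1}=s^k$.
3. Otherwise take the *dual step*: $x^{k+1}=x^k$, and $s^{k+1}$ minimizes $\phi(x^k,s(z))$ over $z\ge\underline z$.

In the *short-step form*, $0<\beta\le0.3$. In the *line-search form*, $\beta$ minimizes $\phi$. If a search drives $\phi$ to $-\infty$, an optimal pair has been found and we stop. Ye's two primal versions are the line-search form with full updating, and $\beta=0.25$ with partial updating.

By Lemma 1 of [13], for $\|w\|<1$,

$$-\sum_j\ln(1+w_j)\le-\mathbf 1^{\mathrm T}w+\frac{\|w\|^2}{2(1-\|w\|)}.\tag{4}$$

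A short step has relative displacement $\|w\|\le1.1\beta$, so the last term is at most $0.271\beta$. Since $\|\xi\|\ge0.4/1.1>0.271$, a short step decreases $\phi$. Every dual step, and every primal step with exact line search, decreases $\phi$ by at least $0.04$ [13, Theorem 1 and Section 5].

We shall use the function $\omega(r)=\ln r+1/r-1\ge0$.

**Lemma 1.** *Fix $s$. A stationary point of $\phi(\cdot,s)$ on a line is its unique minimizer on the positive part of that line. Let $x^+$ be such a point, and let $x$ be any positive point of the line. Put $\tau=s^{\mathrm T}x^+/s^{\mathrm T}x$ and $r_j=x_j^+/(\tau x_j)$. Then*

$$\sum_j(1/r_j-1)=\sqrt n(1-\tau),\tag{5}$$

$$\phi(x,s)-\phi(x^+,s)=\sum_j\omega(r_j)+\sqrt n\,\omega(1/\tau),\tag{6}$$

*and $\psi(x^+,s)\le\psi(x,s)+\sqrt n$. The same holds with the roles of $x$ and $s$ exchanged.*

**Proof.** At a stationary point, $\rho\dot g/g=\sum_j\dot x_j/x_j$. The second derivative there is

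$$\sum_j(\dot x_j/x_j)^2-\frac1\rho\Big(\sum_j\dot x_j/x_j\Big)^2,$$

which is positive because $\rho>n$. Thus every stationary point is a strict local minimizer, and the first assertion follows.

Stationarity in the direction $x-x^+$ reads $\rho(1/\tau-1)=\sum_j(1/(\tau r_j)-1)$, which is (5). The decrease of $\phi$ is $\sum_j\ln r_j-\sqrt n\ln\tau$, and (5) turns this into (6). The increase of $\psi$ is $-\sum_j\ln r_j\le\sum_j(1/r_j-1)\le\sqrt n$. $\square$

## 3. The short-step form

A short step can lose centrality only at a point that is already close to the central path.

**Lemma 2.** *A short primal step increases $\psi$ by less than $1$. It does not increase $\psi$ if $\|p\|\ge2$ or $\min_jp_j\le-0.9$.*

**Proof.** Let $w=-\beta X^{-1}D\xi/\|\xi\|$ be the relative displacement. The gap is multiplied by $1+(\mathbf 1+p)^{\mathrm T}w/\rho$. Let $t$ be the norm of the positive part of $\xi$. By (4), the change of $\psi$ is at most

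$$\frac n\rho\Big(p-\frac{\mathbf 1}{\sqrt n}\Big)^{\mathrm T}w+0.271\beta\le-\frac n\rho\,\beta\,\frac{\|\xi\|^2-1.1t}{\|\xi\|}+0.271\beta.\tag{7}$$

This is less than $1$. Since $n/\rho\ge5/6$ and $5/18>0.271$, it is negative whenever $\|\xi\|^2-\|\xi\|/3\ge1.1t$.

If $\|p\|\ge2$, this condition holds because $\|\xi\|\ge1.8$ and $t\le\|\xi\|$. If some $p_j\le-0.9$, then $\|\xi\|^2\ge t^2+2/3$, and

$$\|\xi\|^2-\frac{\|\xi\|}3\ge\frac{5\|\xi\|^2-1}6\ge\frac{5t^2+7/3}6\ge1.1t.\qquad\square$$

**Theorem 1.** *With either updating rule, every iterate of the short-step form satisfies*

$$\psi(x^k,s^k)\le\max\{\psi(x^0,s^0),\sqrt n+1\}+6\sqrt n+41.$$

**Proof.** Write $\tilde s=s(\underline z)$. If $p>-\mathbf 1$, then $\tilde s$ is interior and

$$\psi(x,\tilde s)\le\sum_j\big(p_j-\ln(1+p_j)\big)\le\sum_j\frac{p_j^2}{1+p_j}.\tag{8}$$

At a dual step this is less than $1$. The new slack is either $\tilde s$ or a stationary point on a line through $\tilde s$. By Lemma 1, $\psi\le\sqrt n+1$ after every dual step.

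Consider a run of primal steps beginning at $(x',s)$, which is the initial pair or the result of a dual step. Suppose that the step from $(x,s)$ in this run increases $\psi$. We claim that

$$\psi(x,s)\le\psi(x',s)+6\sqrt n+40.$$

If $g\ge g'$, the claim follows from the decrease of $\phi$. Let $g<g'$. By Lemma 2, $\|p\|<2$ and $\min_jp_j>-0.9$, so (8) gives $\psi(x,\tilde s)\le40$. In (2) we have $h=g(\mathbf 1^{\mathrm T}p-\sqrt n)/\rho$, whence $|h|/g\le3/(\sqrt n+1)\le1/2$. The right-hand side of (2) is nonpositive if $h\ge0$, and is at most $2n|h|/g\le6\sqrt n$ otherwise. Since $\psi(x',\tilde s)\ge0$, the claim follows.

The step itself adds less than $1$, and the remaining steps do not increase $\psi$. $\square$

The order $\sqrt n$ is attained. Take $c=x^0=s^0=\mathbf 1$ and the constraints $x_2=\dots=x_n=1$. Then $\|p\|=1/\sqrt n$, and the first step is dual. It gives $s^1=(1,t,\dots,t)$ with $t=1/(\sqrt n+1)$. Hence $\psi(x^1,s^1)=n\ln(\rho/n)+\ln t=\sqrt n-O(\ln n)$.

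## 4. The line-search form

We first give a criterion for a sequence to be a solution path. Let $x^0,\dots,x^K$ and $s$ be positive vectors, with $K<n$, and put $g_k=s^{\mathrm T}x^k$. Let $D^k$ be the matrices that the chosen updating rule produces from this sequence. For a number $\Lambda>0$, define

$$q_j^k=\frac{x_j^k(x_j^{k+1}-x_j^k)}{\Lambda(d_j^k)^2}.$$

**Lemma 3.** *Suppose that $\|q^k\|\ge1$ for $0\le k<K$, and that*

$$\sum_j(1-q_j^k)\Big(\frac{x_j^i}{x_j^k}-1\Big)-\rho\Big(\frac{g_i}{g_k}-1\Big)=0\qquad(0\le k<K,\ 0\le i\le K),\tag{9}$$

$$\sum_j\Big(\frac{x_j^{k-1}}{x_j^k}-1\Big)-\rho\Big(\frac{g_{k-1}}{g_k}-1\Big)=0\qquad(1\le k\le K).\tag{10}$$

*Then there is a linear program on which the line-search form, started at $(x^0,s)$ and run without its stopping test, takes $K$ primal steps through $x^1,\dots,x^K$.*

**Proof.** Choose $A$ of full row rank with $\ker A=\operatorname{span}\{x^i-x^0\}$. Let $b=Ax^0$, $c=s$ and $y^0=0$.

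At $x^k$, put $\tilde s=(g_k/\rho)(X^k)^{-1}(\mathbf 1-q^k)$. By (9), $\tilde s-s$ is orthogonal to $\ker A$. Also,

$$(D^k)^2\Big(\tilde s-\frac{g_k}\rho(X^k)^{-1}\mathbf 1\Big)=-\frac{g_k}{\rho\Lambda}(x^{k+1}-x^k)\in\ker A.$$

By (3), $\tilde s=s(0)$, so $p=-q^k$. The step is therefore primal and points toward $x^{k+1}$. By (10) and Lemma 1, it ends there. $\square$

For positive $u\in\mathbb R^m$, write

$$f(u)=\rho\ln(\mathbf 1^{\mathrm T}u)-\sum_{j=1}^m\ln u_j,\qquad\psi(u)=m\ln(\mathbf 1^{\mathrm T}u/m)-\sum_{j=1}^m\ln u_j.$$

Given a sequence $u^0,\dots,u^K$, put $G_k(i)=\nabla f(u^k)^{\mathrm T}(u^i-u^k)$.

**Theorem 2.** *There are absolute constants $\kappa\in\mathbb N$ and $C_0$ with the following property. Let $n=m+\kappa K$, with $K\ge1$ and $m\ge n/2$. Let the integer $\ell$ and the number $Q$ satisfy $C_0\ell\le Q\le n\le e^\ell$. Suppose that $u^0,\dots,u^K\in[e^{-\ell},e^\ell]^m$ and*

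$$G_k(k-1)\ge Q,\qquad|G_k(k-t)|\le4^tQ\qquad(1\le t\le k\le K).\tag{11}$$

*Then, for either updating rule, there is a linear program with $n$ variables and an interior starting pair such that the line-search form, run without its stopping test, begins with $K$ primal steps. For $0\le k\le K$, the first $m$ components of $x^k$ are $u^k$, and*

$$g_k=(1+O(1/n))\,\mathbf 1^{\mathrm T}u^k,\qquad\psi(x^k,s^0)=\psi(u^k)+O(K\ell).\tag{12}$$

The first condition in (11) says that $f$ is still decreasing at the end of each segment. The second limits how quickly the path bends.

In the proof, each step has its own group of added variables. The group shrinks gradually before its step and expands abruptly during it. One member has a negative weight $1-q_j^k$ in (9), and its values are chosen to balance all the other terms.

**Proof.** Let $N\ge e^{10}$ be a sufficiently large integer. Until the last paragraph of the proof, constants in $O(\cdot)$ do not depend on $N$. Put

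$$M=N^3,\qquad\kappa=2M+3,\qquad C_0=N^7,\qquad\lambda=Q/N^7\ge\ell,$$

$$E(1)=1,\qquad E(t)=\lambda N^{2\min(t,\ell)-1}\quad(t\ge2),\qquad\Lambda=ME(\ell).$$

The numbers $n,M,Q$ are at most $e^\ell$, while $\Lambda\ge N^{2\ell}\ge Ne^{10\ell}$.

*(i) The added variables.* For $0\le\nu<K$, group $\nu$ consists of $M$ identical *springs*, one *absorber*, and its *twin*. Group $K$ has only the springs. At time $i$, denote the value of a spring by $\sigma_\nu(i)$ and that of the absorber by $\pi_\nu(i)$. The table defines the springs and the twin, and gives a nominal value for the absorber. Only times $0\le i\le K$ are used.

| time $i$ | spring | absorber (nominal) | twin |
|---|---|---|---|
| $\nu-t,\ t\ge2$ | $E(t)/2$ | $ME(t+1)$ | $\pi_\nu(i)$ |
| $\nu-1$ | $1/2$ | $M/6$ | $\pi_\nu(i)$ |
| $\nu$ | $1$ | $1$ | $1$ |
| $\nu+1$ | $1+(1-2/M)\Lambda$ | $2\Lambda$ | $1+\Lambda$ |
| $\ge\nu+2$ | $1+(1-2/M)\Lambda$ | $2M\Lambda$ | $4M\Lambda-\pi_\nu(i)$ |

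For $1\le\nu\le K$ there is also a *brake*, equal to $1$ before time $\nu$ and to $1/B_\nu$ from then on. Variables constantly equal to $1$ bring the number of added variables to $\kappa K$. Set $s_j=1$ for $j\le m$ and $s_j=\Lambda^{-2}$ for $j>m$.

The unknowns $\pi_\nu(i)$ and $B_\nu$ range over the set $\mathcal C$ defined by three conditions:

- $\pi_\nu(\nu)=1$, and every $\pi_\nu(i)$ is within $1\%$ of its nominal value;
- $|\pi_\nu(i)-\pi_\nu(i')|\le\Lambda/n$ if $i,i'\le\nu-\ell$, and also if $i,i'\ge\nu+\ell+1$;
- $Q/2\le B_\nu\le5Q$.

This set is nonempty, convex and compact, and all variables are positive on it.

The matrices $D^k$ depend continuously on the point of $\mathcal C$, even under partial updating. Indeed, an absorber, twin or brake is reset at each of its jumps, and between jumps it varies by a factor less than $1.03$. All other variables are fixed. Thus the times of the resets are the same throughout $\mathcal C$.

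Every member of group $k$ has $d_j^k=x_j^k=1$. Hence $q_j^k$ equals $1-2/M$ for its springs, $1$ for its twin, and

$$\chi_k=(\pi_k(k+1)-1)/\Lambda$$

for its absorber. In particular, $\|q^k\|\ge1$. A variable outside group $k$ grows by a factor $O(e^{2\ell})$ in step $k$, so

$$q_j^k=O(e^{2\ell}/\Lambda)\quad\text{outside group }k.\tag{13}$$

Every added variable is at most $3M\Lambda$, so

$$g_k=\big(1+O(e^{3\ell}/\Lambda)\big)\mathbf 1^{\mathrm T}u^k.\tag{14}$$

By (13) and (14), the first $m$ variables and the term containing $\rho$ together contribute $-G_k(i)+O(1)$ to (9). Likewise, they contribute $-G_k(k-1)+O(1)$ to (10).

*(ii) A fixed-point formulation.* Let $R_k(i)$ be the left-hand side of (9) with group $k$ omitted. Equation (9) is trivial for $i=k$. For $i=k+1$ it becomes

$$\chi_k(\chi_k-1)=2-4/M+R_k(k+1)/\Lambda.\tag{15}$$

For $|i-k|\ge2$ it becomes

$$\pi_k(i)=1+\frac{2(\sigma_k(i)-1)+R_k(i)}{\chi_k-1}.\tag{16}$$

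For $i=k-1$ we replace (9) by its difference from (10), namely

$$\pi_k(k-1)=1+\frac{(M-2)/2-R_k'}{\chi_k+1}.\tag{17}$$

Here $R_k'$ is the sum of $q_j^k(x_j^{k-1}/x_j^k-1)$ outside group $k$. No variable shrinks by more than a factor $O(e^{2\ell})$ in one step, so (13) gives $R_k'=O(1)$.

Define a map on $\mathcal C$ as follows. Evaluate $R_k$ and $R_k'$ at the given point. Take the larger root $\chi_k$ of (15), and let the new $\pi_k(k+1)$ be $1+\Lambda\chi_k$. Use this root in (16) and (17) to obtain the other new values of $\pi_k$. Obtain the new $B_k$ by solving (10) for its term $B_k-1$, with all other terms evaluated at the given point.

A fixed point satisfies (9) and (10). We show that the map is well defined and sends $\mathcal C$ into itself.

*(iii) The remote terms.* Fix $k$. Call groups $k+1,\dots,k+\ell-1$ *near*, and call all other terms of $R_k(i)$ *remote*. By the table, each member of a group $\nu<k$ or $\nu\ge k+\ell$ has $x_j^i/x_j^k=O(M)$. Each brake has ratio $O(Q)$, and $G_k(i)=O(ne^{2\ell})$. Therefore

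$$\text{the remote part of }R_k(i)\text{ is }O(e^{3\ell}).\tag{18}$$

For $i=k-t$ with $t\ge1$, there is a second estimate. The groups $i-\ell\le\nu<k$ contain $O((t+\ell)M)$ variables, each with ratio $O(1)$. In every other remote group, each ratio is $1+O(1/n)$ by the definition of $\mathcal C$. Only $t$ brakes change between times $i$ and $k$. With (11), this shows that

$$\text{the remote part of }R_k(k-t)\text{ is }O(4^tQ).\tag{19}$$

*(iv) The adjacent times.* A member of a near group at most doubles in step $k$. Thus $R_k(k+1)=O(e^{3\ell})$, and (15) gives $\chi_k=2+O(1/N)$. Hence the new values of $\pi_k(k+1)$ and $\pi_k(k-1)$ are their nominal values times $1+O(1/N)$.

*(v) Earlier times.* Let $i=k-t$ with $t\ge2$, and put $P=ME(t+1)$. The springs of group $k+1$ contribute $P(1+O(1/N))$ to $R_k(i)$. Its absorber and twin contribute $O(E(t+2))=O(P/N)$.

For $2\le h<\ell$, each member of group $k+h$ has ratio $O(N^{2\min(t,\ell-2)})$. Since $\lambda\ge\ell$, these groups together contribute $O(P/N)$.

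If $t\le\ell-1$, then $P=QN^{2t-3}$, and (19) bounds the remote part by $O(P/N)$. If $t\ge\ell$, then $P=\Lambda$, and (18) does so. Also $\sigma_k(i)=O(P/M)$. By (16), the new $\pi_k(i)$ is $P(1+O(1/N))$.

*(vi) Later times.* Let $i\ge k+2$. The springs of group $k+1$ contribute $2M\Lambda(1+O(1/N))$. The other near springs contribute $O(M\Lambda/E(2))$. Moreover,

$$\sum_{\nu\text{ near}}\frac1{\pi_\nu(k)}=O(1/M),\tag{20}$$

so the near absorbers and twins contribute $O(\Lambda)$. The remote part and $\sigma_k(i)$ are also $O(\Lambda)$. Thus the new $\pi_k(i)$ is $2M\Lambda(1+O(1/N))$.

*(vii) Near constancy.* As $i$ ranges over $i\le k-\ell$, the springs of group $k$ and of the near groups are constant. By (20) and the definition of $\mathcal C$, the contribution of the near absorbers and twins varies by $O(\Lambda/(nM))$.

As $i$ ranges over $i\ge k+\ell+1$, these springs are again constant. A near absorber and its twin coincide up to time $k+1$, so they have the same coefficient $(1-q_j^k)/x_j^k$. Their sum at time $i$ is $4M\Lambda$, so their joint contribution is exactly constant.

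In both ranges, (18) bounds the remaining variation by $O(\Lambda/(nN))$. Hence the new $\pi_k$ varies by $O(\Lambda/(nN))$ on each range.

*(viii) The brakes.* In (10), the springs of group $k+1$ contribute at most $ME(2)=Q/N$. The other members of group $k$ and of the near groups contribute $O(\lambda N^5)$. As in (iii), the remote groups contribute $O(\ell M)$. The other brakes do not move. Hence the new value is

$$B_k=G_k(k-1)+O(Q/N),$$

and $Q\le G_k(k-1)\le4Q$ by (11).

Now fix $N$ large enough. By (iv)–(viii), the map sends $\mathcal C$ into itself, and it is continuous by (i). Brouwer's theorem gives a fixed point, and Lemma 3 gives the linear program. The first part of (12) follows from (14). The second follows because $g_k/n$ and the $\kappa K$ added products $x_j^ks_j$ all lie between $e^{-O(\ell)}$ and $e^{O(\ell)}$, while $n\ln(m/n)=O(K)$. $\square$

## 5. Distance from the central path

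Both applications of Theorem 2 use one family of paths, along which gap and centrality are exchanged at almost constant potential.

Suppose that $\kappa K\le\sqrt n/2$, and let $m=n-\kappa K$. Put $J=\lfloor\sqrt n\rfloor$ and $\gamma=\rho-m$, so that $\sqrt n\le\gamma\le1.5\sqrt n$. For $\theta\ge0$, let $v(\theta)\in\mathbb R^m$ have its first $J$ components equal to $e^{-\theta}/Z$ and the others equal to $1/Z$, where

$$Z=1-J(1-e^{-\theta})/m.$$

The components have mean $1$, and

$$\Psi(\theta):=\psi(v(\theta))=J\theta+m\ln Z=J(\theta-1+e^{-\theta})+O(1).\tag{21}$$

**Lemma 4.** *Let $0<a\le1/20$ and $Q=10a^2\sqrt n$. Let $\theta_0=0$, $\theta_k\ge0$ and $|\theta_{k+1}-\theta_k|\le a$. Define*

$$u^k=\mu_kv(\theta_k),\qquad\gamma\ln\mu_k=-\Psi(\theta_k)-2Qk.\tag{22}$$

*Then (11) holds.*

**Proof.** Since $Z\ge e^{-\theta}$, we have $0\le\Psi'\le J$. The derivative of $\ln v_j$ is $\zeta-1$ for $j\le J$ and $\zeta$ otherwise, where $\zeta=Je^{-\theta}/(mZ)\le J/m$. This vector of derivatives has entries of size at most $1$ and squared norm at most $2\sqrt n$.

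Let $i=k-t$, and put

$$\tau=\mu_i/\mu_k,\qquad\Delta=\Psi(\theta_i)-\Psi(\theta_k),\qquad w_j=\ln\frac{v_j(\theta_i)}{v_j(\theta_k)}.$$

Then $|\Delta|\le at\sqrt n$, $\|w\|_\infty\le at$ and $\|w\|^2\le2a^2t^2\sqrt n$. From $\gamma\ln\tau=2Qt-\Delta$ we get $|\ln\tau|\le2at$. Using $\mathbf 1^{\mathrm T}w=-\Delta$, we obtain

$$\begin{aligned}G_k(i)&=\rho(\tau-1)-\sum_j(\tau e^{w_j}-1)\\&=2Qt+\gamma(\tau-1-\ln\tau)+(\tau-1)\Delta-\tau\sum_j(e^{w_j}-1-w_j).\end{aligned}$$

In absolute value, the last three terms are at most $3$, $2$ and $1$ times $a^2t^2\sqrt n\,e^{3at}$, respectively. Thus

$$|G_k(i)-2Qt|\le0.6\,Qt^2e^{0.15t},$$

which implies (11). $\square$

The next theorem shows that (1) is asymptotically exact. Its conclusion holds for every dual point, so the loss of centrality is not caused by an outdated dual iterate.

**Theorem 3.** *Let $n$ be sufficiently large and $1\le L\le\sqrt n/\ln^3n$. For either updating rule, there is a linear program with $n$ variables and an interior pair with*

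$$\psi(x^0,s^0)=O\big((L+\ln n)^2\ln n\big)=o(\sqrt nL)$$

*from which the line-search form reaches, before it stops, an iterate $x^k$ satisfying*

$$\psi(x^k,\tilde s)\ge(1-o(1))\sqrt nL$$

*for every interior dual slack $\tilde s$. The estimates are uniform in $L$ as $n\to\infty$.*

**Proof.** In Lemma 4 take

$$a=1/\ln n,\qquad\theta_k=ak,\qquad K=\lceil10(L+\ln n)/a\rceil,$$

and let $\ell=\lceil30(L+\ln n)\rceil$. Then $K=o(\sqrt n)$ and $Q=10\sqrt n/\ln^2n\ge C_0\ell$. By (22), the components of $u^k$ lie in $[e^{-\ell},e^\ell]$. Thus Theorem 2 applies, and (12) gives the bound on $\psi(x^0,s^0)$.

Let $k$ be the first index with $\Psi(\theta_k)\ge(1-\sqrt a)\sqrt nL$. By (21), $k=O(L/a)$, so $Qk=O(a\sqrt nL)$. For $i\le k$ it follows that

$$\ln(g_0/g_i)\le(1-\sqrt a+O(a))L<L.$$

The algorithm therefore has not stopped. By (12), $\psi(x^k,s^0)\ge(1-o(1))\sqrt nL$. Equations (21) and (22) also give $g_k\le g_0$ and $g_K\le g_k/n$.

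Let $\tilde s$ have dual objective value $\tilde z$. In the program of Lemma 3, $c^{\mathrm T}x^i=g_i$. Since $x^K$ is feasible, $\tilde z\le g_K\le g_k/n$. Apply (2) with $x=x^k$, $x'=x^0$ and $h=-\tilde z$:

$$\psi(x^k,\tilde s)\ge\psi(x^k,s^0)-\psi(x^0,s^0)+n\ln\frac{1-\tilde z/g_k}{1-\tilde z/g_0}.$$

The last term is nonnegative if $\tilde z\le0$, and is at least $n\ln(1-1/n)\ge-2$ otherwise. $\square$

For example, let $L=n^{1/5}$. The starting pair has $\psi=o(\sqrt n)$. Short steps from it keep $\psi=O(\sqrt n)$ forever, whereas exact line search reaches $\psi\sim n^{7/10}$.

## 6. Complexity of partial updating

The number of updates is governed by the movement of the numbers $\ln x_j$. Identity (6) separates this movement into the individual factors $r_j$ and the common factor $\tau$. The common factor moves all $n$ variables, yet its weight in (6) is only $\sqrt n$.

We need two elementary inequalities:

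$$\min(|\ln r|,1)^2\le3\omega(r),\qquad\frac{(r-1)^2}r\le2\max(1,r)\,\omega(r).\tag{23}$$

The first follows from $\omega(e^t)=t+e^{-t}-1$. For the second, use $\omega(r)=\int_1^r(t-1)t^{-2}\,dt$ when $r\ge1$, and $\ln r\ge(r-1/r)/2$ when $r\le1$.

**Lemma 5.** *If a primal step with exact line search decreases $\phi$ by $\delta$, then*

$$\sum_j\min(|\ln r_j|,1)=O(\sqrt n\,\delta),\qquad\min(|\ln\tau|,1)=O\Big(\frac{\delta}{n^{1/4}\sqrt{\ln n}}\Big).$$

**Proof.** By (6), (23) and the Cauchy–Schwarz inequality, the two quantities are at most $\sqrt{3n\delta}$ and $\sqrt{3\delta}\,n^{-1/4}$. Since $\delta\ge0.04$, this proves the first estimate. It also proves the second when $\delta\ge(\ln n)/8$.

Let $\delta<(\ln n)/8$. Then $|\ln\tau|\le1/2$ and $\sqrt n(1-\tau)^2=O(\delta)$. Also $r_j\le e^{\delta+1}\le3n^{1/8}$. Hence (6) and (23) give

$$S:=\sum_j\frac{(r_j-1)^2}{r_j}=O(n^{1/8}\delta),\qquad\|r-\mathbf 1\|=O(n^{1/8}\delta).$$

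The relative displacement is $w=\tau r-\mathbf 1$. Since $-p^{\mathrm T}w=\beta\|\xi\|$, $\|w\|\le1.1\beta$ and $\|p\|\ge0.4$, we have

$$0.3\|w\|\le-p^{\mathrm T}w=\mathbf 1^{\mathrm T}w-\rho(\tau-1)=\tau S+\sqrt n(1-\tau)^2,$$

where the last equality uses (5). Therefore

$$\sqrt n\,|\tau-1|\le\|w\|+\tau\|r-\mathbf 1\|=O(n^{1/8}\delta).$$

Thus $|\ln\tau|=O(n^{-3/8}\delta)$, which is stronger than required. $\square$

**Theorem 4.** *Let $L\ge1$ and $\psi(x^0,s^0)\le\sqrt nL$. The line-search form with partial updating makes $O(n^{5/4}L/\sqrt{\ln n})$ rank-one updates.*

**Proof.** Between a reset of $d_j$ and its previous assignment, the numbers $\min(|\ln(x_j^{k+1}/x_j^k)|,1)$ sum to at least $\ln1.1$. By Lemma 5, their sum over $j$ in one step is $O(n^{3/4}\delta/\sqrt{\ln n})$. Dual steps do not move $x$.

Resets occur only at iterates with $g_k>e^{-L}g_0$. Up to any such iterate, the total decrease of $\phi$ is at most $\psi(x^0,s^0)+\sqrt nL\le2\sqrt nL$. Summing over the steps proves the theorem. $\square$

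The lower bound comes from making the gap rise and fall repeatedly while the potential slowly decreases.

**Theorem 5.** *Let $n$ be sufficiently large and $1\le L\le\sqrt n/\ln n$. There is a linear program with $n$ variables and an interior pair with $\psi(x^0,s^0)\le\sqrt nL$ on which the line-search form with partial updating makes*

$$\Omega\Big(\frac{n^{5/4}L}{\sqrt{L+\ln n}}\Big)$$

*rank-one updates. In particular, Theorem 4 is tight up to a constant factor for $1\le L\le\ln n$.*

**Proof.** Put

$$\ell=\lceil3(L+\ln n)\rceil,\qquad Q=C_0\ell,\qquad a=\Big(\frac{Q}{10\sqrt n}\Big)^{1/2},\qquad K=\Big\lfloor\frac{c_0\sqrt nL}{\ell}\Big\rfloor.$$

Then $a=o(1)$. Choose the absolute constant $c_0>0$ so small that $\kappa K\le\sqrt n/2$, that $2QK\le\sqrt nL/4$, and that the error $O(K\ell)$ in (12) is at most $\sqrt nL$.

Let $T=\lfloor1/a\rfloor$. Let $\theta_k$ sweep back and forth between $0$ and $Ta$ in steps of size $a$. By (21),

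$$\Psi(Ta)=(e^{-1}+o(1))\sqrt n.$$

Hence $e^{-0.38-L/4}\le\mu_k\le1$ in (22). Lemma 4 and Theorem 2 apply, and $\psi(x^0,s^0)\le\sqrt nL$. The gap exceeds $e^{-L}g_0$ throughout the $K$ steps.

During a complete sweep, $\ln\mu_k$ changes in absolute value by at least

$$\frac{\Psi(Ta)-2QT}{1.5\sqrt n}\ge0.24,$$

because $2QT\le20a\sqrt n$. Each of the last $m-J\ge n/2$ components of $u^k$ equals $\mu_k(1+o(1))$. It therefore changes by a factor greater than $1.1^2$, and its entry of $D$ must be reset during the sweep.

The number of complete sweeps before time $K$ is $\lfloor(K-1)/T\rfloor=\Omega(n^{1/4}L/\sqrt\ell)$. Each causes at least $n/2$ updates. $\square$

At $O(n^2)$ operations per update, the accounting in [13] thus gives the exponent $13/4$, up to a logarithmic factor, in place of $3$ when the fixed step is replaced by an exact line search.

## 7. A remedy

Multiplying $D$ by a positive scalar does not change $s(z)$ or the direction of the primal step. It changes the stored inverse of $AD^2A^{\mathrm T}$ only by a scalar. The common factor $\tau$ can therefore be removed without any rank-one update. Karmarkar's projective scheme [8] already contains a scalar rescaling of this kind. Identity (6) shows that, in Ye's algorithm, such a rescaling makes a safeguard unnecessary.

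**Rescaled Algorithm.** Run the line-search form with partial updating. After each primal step, and before the next test for resets, replace $D$ by $(g_{k+1}/g_k)D$.

**Theorem 6.** *Let $L\ge1$ and $\psi(x^0,s^0)\le\sqrt nL$. The rescaled algorithm takes $O(\sqrt nL)$ iterations and makes $O(nL)$ rank-one updates. Apart from the one-dimensional searches, it uses $O(n^3L)$ arithmetic operations.*

**Proof.** After the resets, $1/1.1\le d_j/x_j\le1.1$ still holds. Each iteration therefore decreases $\phi$ by at least $0.04$, which gives the iteration bound.

A primal step followed by the rescaling multiplies $x_j/d_j$ by exactly $r_j$. The counting argument of Theorem 4 now needs only the first estimate of Lemma 5. It gives $O(\sqrt n)\cdot2\sqrt nL=O(nL)$ updates. The initial inverse costs $O(n^3)$ operations, and each iteration or update costs $O(n^2)$. $\square$

## 8. Concluding remarks

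The solution path of Ye's algorithm depends strongly on the step rule. His $O(n^3L)$ version enforces no centering condition, but from a central start it remains within $\psi=O(\sqrt n)$. For the line-search version, in the range of Theorem 3, the coefficient $\sqrt n$ in (1) cannot be reduced. The same freedom lets the gap oscillate and raises the number of updates. Thus his line search and his updating rule cannot be combined unchanged at the cost of $O(nL)$ updates, although they can after one rescaling per step.

Three limitations remain. Our examples use new variables at every step, and we have not determined the order of the update count for $L$ much larger than $\ln n$. Their starting pairs have some very small products $x_js_j$, and we do not know whether the same behavior can begin exactly on the central path. Finally, their data come from a fixed-point theorem, so the lower bounds concern accuracy and not bit length.
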